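# The Curse of Dimension for Minimum Kernel Discrepancy Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a minimum kernel discrepancy estimator performs poorly in high dimension, the usual remedy is to look for a better kernel. This article shows that a good kernel need not exist. We exhibit a smooth generative model with $d+1$ parameters, learnable from $O(d)$ data using two sample averages. On this model *every* fixed kernel has asymptotic variance exponentially larger than the Cramér–Rao bound, at all but an exponentially small fraction of parameter values. For a weighted version of the model, the inefficiency of the best kernel is determined up to the constant in the exponent. The resulting conditions for tractability are exactly those found by Sloan and Woźniakowski for quasi Monte Carlo. A parameter-dependent kernel can remove the curse, but no Stein kernel built from Gibbs operators does so.

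## 1 Introduction

A central question in quasi Monte Carlo is whether the cost of the *best possible* cubature rule grows with the dimension $d$. For Sobolev spaces with product weights $\gamma_j$, Sloan and Woźniakowski (1998) gave a complete answer. The cost is bounded in $d$ if and only if $\sum_j\gamma_j<\infty$, and it is polynomial in $d$ if and only if $\sum_{j\le d}\gamma_j=O(\log d)$. Because such a result concerns all rules at once, it distinguishes a poor design from a limitation of the method.

The analogous question in statistics concerns the best possible kernel. A minimum kernel discrepancy estimator fits a model by minimising a kernel distance to the data. Briol et al. (2019) found that, for Gaussian models, a poorly scaled kernel has variance exponential in $d$, and that rescaling the kernel repairs this. In his review of these estimators, Oates (2022) asked how efficiency can be retained in high dimension, and whether ideas from quasi Monte Carlo might explain the limitations of generative models trained in this way. To our knowledge, no lower bound on the growth of the variance with $d$ has been available that applies to all kernels. We prove the following.

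- For an explicit model that is statistically and computationally easy, every parameter-independent kernel loses a factor $e^{cd}$ in asymptotic variance, outside a fraction $Ce^{-cd}$ of the parameter set (Theorem 9). The kernel is arbitrary, and may be designed with full knowledge of the model.
- When the model carries weights $\gamma_j$, the best kernel loses a factor $\exp(\Theta(\sum_{j\le d}\gamma_j))$, up to constants. The Sloan–Woźniakowski conditions are therefore necessary and sufficient for tractability (Theorem 10).
- For any model on a finite space whose scores have bounded kurtosis, the loss is at most exponential in a Rényi radius of the model (Theorem 1). Theorem 10 shows that this dependence cannot be improved.
- A parameter-dependent kernel of rank $d+1$ removes the curse (Proposition 3). Polynomial dependence of bounded degree, as produced by Gibbs Stein operators, does not (Theorem 11).

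Section 2 defines the inefficiency of a kernel and introduces the model. Section 3 identifies the estimators to which our results apply. The lower bounds are proved in Section 4, and Section 5 lists what remains open.

## 2 Kernels, Efficiency, and Weights

Notation is fixed in Section 2.1, a general upper bound is given in Section 2.2, and the model is defined in Section 2.3. Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

### 2.1 Set-Up and Notation

Let $\mathcal Z$ be a finite set; continuous data are treated in Section 3.2. A *model* is a family of strictly positive probability vectors $p_\theta\in\mathbb R^{\mathcal Z}$, smooth in $\theta$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$. We assume that the Fisher information $\mathcal I$ is non-singular. Write $J=\partial_\theta p_\theta\in\mathbb R^{\mathcal Z\times m}$. A *score* is a function $\ell=(Jw)/p_\theta$ with $w\in\mathbb R^m$, so that $\mathbb E_\theta[\ell^2]=w^\top\mathcal Iw$.

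A *kernel* $k$ is a symmetric positive semi-definite matrix $K\in\mathbb R^{\mathcal Z\times\mathcal Z}$. It may depend smoothly on $\theta$, in which case we write $K_\theta$. If it does not, we call it *fixed*. Given the empirical distribution $P_n$ of $n$ independent observations, the *minimum kernel discrepancy estimator* is
$$\theta_n\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\;(P_n-p_\vartheta)^\top K_\vartheta\,(P_n-p_\vartheta).$$

Suppose the data are drawn from $p_\theta$. Let $\Gamma=J^\top K_\theta J$, and let $\Sigma$ be the covariance matrix of row $Z$ of $K_\theta J$, where $Z\sim p_\theta$. If $\theta_n$ is strongly consistent and $\Gamma\succ0$, then
$$\sqrt n(\theta_n-\theta)\xrightarrow{\ \mathrm d\ }N(0,V),\qquad V=\Gamma^{-1}\Sigma\Gamma^{-1};$$
see Oates (2022, Section 4.3). The columns $\psi_1,\dots,\psi_m$ of $\Psi=K_\theta J\Gamma^{-1}$ are the uncentred *influence functions*. They satisfy
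$$\Psi^\top J=\mathrm{Id},\qquad V_{ll}=\operatorname{Var}_\theta(\psi_l).\tag{1}$$

### 2.2 The Inefficiency of a Kernel

The *inefficiency* of $k$ at $\theta$, and that of the best fixed kernel, are
$$\mathcal E(k,\theta)=\sup_{w\ne0}\frac{w^\top Vw}{w^\top\mathcal I^{-1}w},\qquad\mathcal E^\star=\inf_{k\text{ fixed}}\ \sup_{\theta\in\Theta}\ \mathcal E(k,\theta).$$
Thus $\mathcal E(k,\theta)$ is the factor by which the sample size must asymptotically be multiplied to match maximum likelihood.

If $\Gamma$ is singular, we set $\mathcal E(k,\theta)$ and each $V_{ll}$ equal to $\infty$. This convention is natural for a fixed kernel. Indeed, $\partial_l\log\det\Gamma=2\operatorname{tr}(\Psi^\top\partial_lJ)$ and the columns of $\partial_lJ$ sum to zero, so $\det\Gamma$ cannot tend to zero inside $\Theta$ while $V$ stays bounded.

At any single $\theta$, the matrix $\operatorname{diag}(1/p_\theta)$ gives $\Gamma=\Sigma=\mathcal I$ and hence $\mathcal E=1$. The difficulty is that a fixed kernel must serve all $\theta$. Replacing $p_\theta$ by a central distribution leads to a general bound.

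**Theorem 1 (Upper bound for any model).** *Let $M$ be a strictly positive probability vector. Suppose that, for every $\theta\in\Theta$,*

**A1** $\ \mathbb E_\theta[(p_\theta/M)^4]\le e^{4\tau}$;

**A2** $\ \mathbb E_\theta[\ell^4]\le\kappa\,(\mathbb E_\theta[\ell^2])^2$ *for every score $\ell$.*

*Then $K=\operatorname{diag}(1/M)$ satisfies $\sup_\theta\mathcal E(k,\theta)\le\kappa^{5/2}e^{2\tau}$.*

*Proof.* Fix $\theta$. Since $\mathcal E$ is invariant under linear reparametrisation, we may assume that $\mathcal I=\mathrm{Id}$. Let $w$ be a unit vector and $\ell$ the corresponding score. By Cauchy–Schwarz, followed by Hölder's inequality,
$$w^\top\Gamma w=\sum_z\frac{p_\theta(z)^2\ell(z)^2}{M(z)}\ge(\mathbb E_\theta|\ell|)^2\ge\frac{(\mathbb E_\theta[\ell^2])^3}{\mathbb E_\theta[\ell^4]}\ge\frac1\kappa .$$
Also $w^\top\Sigma w\le\mathbb E_\theta[\ell^2(p_\theta/M)^2]\le\kappa^{1/2}e^{2\tau}$. Hence $\|V\|\le\|\Gamma^{-1}\|^2\|\Sigma\|\le\kappa^{5/2}e^{2\tau}$. ∎

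Condition **A1** says that the model lies within distance $\tau$ of $M$ in the Rényi divergence of order 5. The size of $\mathcal Z$ does not enter the bound.

### 2.3 A Weighted Generative Model

Fix weights $\gamma_j\in(0,\frac14]$ and put $a_j=\sqrt{\gamma_j}$. For an integer $l$, let $\sigma(l)=-1$ if $|l|\le7$ and $\sigma(l)=1$ otherwise. An observation is a pair $z=(x,y)$, with $x\in\mathcal X=\{0,\dots,15\}^d$ and $y\in\{0,1,2,3\}$. The parameter is $\theta=(t,\beta)\in(-1,1)^d\times(-\frac12,\frac12)$, and
$$p_\theta(x,y)=\nu_t(x)\,\frac{1+\beta\cos\xi_t(x,y)}4,\tag{2}$$
where
$$\nu_t(x)=\prod_{j=1}^d\nu_j(x_j),\qquad\nu_j(x_j)=\frac{1+a_jt_j\sigma(x_j)}{16},\qquad\xi_t(x,y)=2\pi\langle t,x\rangle-\frac{\pi y}2 .$$
One may think of $x$ as $d$ independent pixels, the $j$th of which is bright with probability $(1+a_jt_j)/2$. The label $y$ is a noisy reading of the phase $2\pi\langle t,x\rangle$, with signal strength $\beta$. The model is called *unweighted* if $\gamma_j=\frac14$ for all $j$. We will use the decomposition
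$$p_\theta=b_t+\beta q_t,\qquad b_t=\tfrac14\nu_t,\qquad q_t=\tfrac14\nu_t\cos\xi_t .$$

**Lemma 2 (Regularity of the model).** *For the model (2), $\mathcal I\succeq\operatorname{diag}(\gamma_1,\dots,\gamma_d,\frac13)$, and* **A2** *holds with an absolute constant $\kappa$.*

*Proof.* The score in direction $(w,w_0)\in\mathbb R^d\times\mathbb R$ is $\ell=\ell_1+\ell_2$, where
$$\ell_1=\sum_j\frac{w_ja_j\sigma(x_j)}{1+a_jt_j\sigma(x_j)},\qquad\ell_2=\frac{w_0\cos\xi_t-B\sin\xi_t}{1+\beta\cos\xi_t},\qquad B=2\pi\beta\langle w,x\rangle .$$
Summing over the four values of $y$ gives $\mathbb E_\theta[\ell_2\mid x]=0$ and $\mathbb E_\theta[\ell_2^2\mid x]\ge(w_0^2+B^2)/3$. Further, $\mathbb E_\theta[\ell_1^2]=\sum_jw_j^2\gamma_j/(1-\gamma_jt_j^2)$. Since $\mathbb E_\theta[\ell^2]=\mathbb E_\theta[\ell_1^2]+\mathbb E_\theta[\ell_2^2]$, the first claim follows.

Each of $\ell_1$ and $B$ is a constant plus a sum of independent centred variables, each bounded by 8 times its standard deviation. Expanding the fourth power shows that any such variable $A$ satisfies $\mathbb E[A^4]\le C(\mathbb E[A^2])^2$. Since $\ell_2^2\le4(w_0^2+B^2)$, we obtain
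$$\mathbb E_\theta[\ell_2^4]\le C(w_0^2+\mathbb E_\theta[B^2])^2\le C(\mathbb E_\theta[\ell_2^2])^2 .$$
The second claim now follows from $\ell^4\le8(\ell_1^4+\ell_2^4)$. ∎

## 3 Applications

Three classes of estimator are covered by our results: moment estimators (Section 3.1), generative moment matching (Section 3.2), and Stein discrepancy estimators (Section 3.3).

### 3.1 Generalised Method of Moments

Matching a vector $\phi$ of summary statistics, with a fixed weighting matrix $A\succeq0$, corresponds to the fixed kernel $\phi(z)^\top A\phi(z')$. Our lower bounds hold whatever these statistics are and however many are used.

In contrast, a single statistic that depends on the parameter makes the unweighted model easy. Let
$$\phi_t(z)=2\big(\sigma(x_1),\dots,\sigma(x_d),\cos\xi_t(x,y)\big),\qquad k(z,z';\theta)=\langle\phi_t(z),\phi_t(z')\rangle .$$
Then $\mathbb E_\theta[\phi_t]=\theta$, so the discrepancy is $\|\int\phi_t\,\mathrm dP_n-\theta\|$. With $\sigma$ applied componentwise, its unique zero in $\mathbb R^{d+1}$ is
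$$\hat t=\frac2n\sum_{i=1}^n\sigma(X_i),\qquad\hat\beta=\frac2n\sum_{i=1}^n\cos\xi_{\hat t}(X_i,Y_i).$$
The vector $\hat\theta=(\hat t,\hat\beta)$ is computed in $O(nd)$ operations. It is the minimum kernel discrepancy estimator whenever it lies in $\Theta$.

**Proposition 3 (Two averages suffice).** *In the unweighted model, $\mathbb E_\theta\|\hat\theta-\theta\|^2\le Cd/n$ for all $\theta\in\Theta$ and $n\ge d$.*

*Proof.* Write $\hat t-t=n^{-1}\sum_i\zeta_i$, where $\zeta_i=2\sigma(X_i)-t$. The $\zeta_i$ are independent and centred, with covariance at most $4\,\mathrm{Id}$ and entries bounded by 3. Hence $\mathbb E\|\hat t-t\|^2\le4d/n$. Next,
$$|\hat\beta-\beta|\le\Big|\frac2n\sum_i\cos\xi_t(X_i,Y_i)-\beta\Big|+\frac{4\pi}n\sum_i|\langle\hat t-t,X_i\rangle| .$$
The first term has mean square at most $4/n$. The second has mean square at most
$$16\pi^2\,\mathbb E\langle\hat t-t,X_1\rangle^2=\frac{16\pi^2}{n^2}\sum_i\mathbb E\langle\zeta_i,X_1\rangle^2\le C\,\frac{d^2+nd}{n^2},$$
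which completes the proof. ∎

### 3.2 Generative Moment Matching

Generative moment matching networks (Dziugaite et al., 2015; Li et al., 2015) minimise a fixed kernel discrepancy, possibly composed with a pre-trained feature map. They are normally applied to continuous data, and our lower bounds transfer to that setting.

Let $N$ be independent of $Z\sim p_\theta$, with a smooth density supported in $(-\frac12,\frac12)^{d+1}$. The law $\tilde P_\theta$ of $Z+N$ then has a smooth density on $\mathbb R^{d+1}$. For a kernel $\tilde k$ on $\mathbb R^{d+1}$, with mean element $\mu_\theta=\int\tilde k(\cdot,z)\,\mathrm d\tilde P_\theta(z)$, the inefficiency is defined as before. Here $\Gamma$ is the Gram matrix of $\partial_\theta\mu_\theta$ in the reproducing kernel Hilbert space, and $\Sigma$ is the covariance of $\partial_\theta\mu_\theta(Z+N)$.

**Proposition 4 (Continuous data).** *For every fixed measurable kernel $\tilde k$ with $\mathbb E[\tilde k(Z+N,Z+N)]<\infty$, there is a fixed kernel $k$ on $\mathcal Z$ such that $\mathcal E(\tilde k,\theta)\ge\mathcal E(k,\theta)$ for all $\theta$.*

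*Proof.* Take $k(z,z')=\mathbb E[\tilde k(z+N,z'+N')]$, where $N'$ is an independent copy of $N$. The two kernels have the same $\Gamma$. The conditional mean of $\partial_\theta\mu_\theta(Z+N)$ given $Z$ is row $Z$ of $KJ$, so $\Sigma$ for $\tilde k$ dominates $\Sigma$ for $k$. The Fisher information is unchanged, since $Z$ can be recovered by rounding. ∎

### 3.3 Kernel Stein Discrepancies

A Stein kernel depends on $\theta$ in such a way that $K_\theta p_\theta=0$, which makes it suitable for models with an unknown normalising constant (Barp et al., 2019). On a discrete product space, a standard ingredient is the family of *Gibbs operators* (see e.g. Shi et al., 2022),
$$(A_jg)(z)=\mathbb E_\theta[g(Z)\mid Z_{-j}=z_{-j}]-g(z),\qquad j=1,\dots,d+1 .$$
Any fixed positive semi-definite block matrix $(C_{ij})$, called the *base kernel*, yields the Stein kernel
$$K_\theta=\sum_{i,j=1}^{d+1}A_iC_{ij}A_j^\top.\tag{3}$$
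In the model (2), each $A_j$ is affine in $t$ when $\beta=0$. The entries of $K_{(t,0)}$ are therefore polynomials of degree at most two in $t$. This is the only property of (3) that we use.

## 4 Tractability Theory

The reason for the lower bounds is simple to describe. At $\beta=0$, the ideal test function for $\beta$ is the ratio $q_t/b_t$, whereas a kernel supplies $Kq_t$, which is linear in $q_t$. Section 4.1 shows that no linear map can imitate this division, and that the losses from different coordinates multiply. Section 4.2 deals with the factor $\Gamma^{-1}$, which may be arbitrarily ill-conditioned. The main theorems follow in Sections 4.3–4.5, and earlier work is discussed in Section 4.6.

From now on, $\mathbb P$ and $\mathbb E$ without a subscript refer to $t$ drawn uniformly from $(-1,1)^d$.

### 4.1 A Product Inequality

Fix an integer $r\ge0$. We take $r=0$ until Section 4.5, where constants will be allowed to depend on $r$. For $a\in(0,\frac12]$, define complex spaces $\mathcal V_a\subset\mathcal S\subset\mathcal U$ of functions on $[-1,1]$ by
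$$\begin{aligned}\mathcal V_a&=\operatorname{span}\{(1+a\sigma(l)t)\,e^{2\pi\mathrm ilt}:|l|\le15\},\\\mathcal S&=\operatorname{span}\{t^he^{2\pi\mathrm ilt}:0\le h\le r+1,\ |l|\le15\},\\\mathcal U&=\operatorname{span}\{t^he^{2\pi\mathrm ilt}:0\le h\le r+2,\ |l|\le30\}.\end{aligned}$$

A *section* is a map $s:[-1,1]^d\to\mathbb C^{\mathcal X}$ whose entries lie in $\mathcal S^{\otimes d}$. It is *tame in coordinate $j$* if its entries, as functions of $t_j$ alone, lie in $\mathcal V_{a_j}$. Writing the cosine in terms of exponentials shows that the image of $q_t$ under any $t$-independent linear map into $\mathbb C^{\mathcal X}$ is a section that is tame in every coordinate.

Equip $\mathbb C^{\mathcal X}$ with the inner product $\langle g,h\rangle_t=\sum_x\nu_t(x)g(x)\overline{h(x)}$. Let $f_t(x)=e^{2\pi\mathrm i\langle t,x\rangle}$, which is a unit vector. The *correlation* of a section is
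$$\rho_s(t)=\frac{|\langle s(t),f_t\rangle_t|}{\|s(t)\|_t},$$
with $\rho_s(t)=0$ when $s(t)=0$. We begin with a single coordinate. The functions below are vector-valued so that the other coordinates can later be absorbed.

**Lemma 5 (Loss in one coordinate).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $a\in(0,\frac12]$, let $E$ be a finite-dimensional Hilbert space, and let $g_0,\dots,g_{15}\in\mathcal V_a\otimes E$ be not all zero. Put $\nu(x)=(1+at\sigma(x))/16$ and $G_x(t)=e^{-2\pi\mathrm itx}g_x(t)$. Then, for $t$ uniform on $(-1,1)$,*
$$\mathbb E\left[1-\frac{\|\sum_x\nu(x)G_x(t)\|^2}{\sum_x\nu(x)\|G_x(t)\|^2}\right]\ge c_0a^2 .$$

*Proof.* Write $g_x(t)=\sum_lc_{x,l}(1+a\sigma(l)t)e^{2\pi\mathrm ilt}$, where $c_{x,l}\in E$ and $c_{x,l}=0$ for $|l|>15$. Rescale so that $\max_{x,l}\|c_{x,l}\|=1$. The denominator is then at most $47^2$, and by analyticity it vanishes at only finitely many $t$. Since $\nu\ge1/32$, the denominator minus the numerator is
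$$\sum_{x<x'}\nu(x)\nu(x')\|G_x-G_{x'}\|^2\ge32^{-2}\sum_{x=0}^{14}\|G_{x+1}-G_x\|^2 .$$
Now $G_{x+1}-G_x=\sum_{|h|\le30}(A_{x,h}+tB_{x,h})e^{2\pi\mathrm iht}$, where
$$A_{x,h}=c_{x+1,x+1+h}-c_{x,x+h},\qquad B_{x,h}=a\big[\sigma(x+1+h)\,c_{x+1,x+1+h}-\sigma(x+h)\,c_{x,x+h}\big].$$
Let $\Delta$ be the largest norm of any $A_{x,h}$ or $B_{x,h}$. The functions $e^{2\pi\mathrm iht}$ and $te^{2\pi\mathrm iht}$, $|h|\le30$, are linearly independent, so their Gram matrix is positive definite. Applying this in each coordinate of an orthonormal basis of $E$ gives $\mathbb E\sum_x\|G_{x+1}-G_x\|^2\ge c\Delta^2$. It therefore suffices to show that $\Delta\ge a/16$.

Choose $h$ such that one of the vectors $v_x=c_{x,x+h}$, $0\le x\le15$, has norm one. We claim that some $v_x$ has norm at most $\Delta/a$.

- If one of the 16 integers $h,\dots,h+15$ lies outside $[-15,15]$, then some $v_x$ is zero.
- Otherwise $\sigma$ changes sign among these integers, because its runs of constant sign in $[-15,15]$ have lengths 8, 15 and 8. At a sign change, $\|v_{x+1}+v_x\|\le\Delta/a$ and $\|v_{x+1}-v_x\|\le\Delta$, so $\|v_x\|\le\Delta/a$.

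This proves the claim. Consecutive $v_x$ differ by at most $\Delta$, and so $1\le\Delta/a+15\Delta\le16\Delta/a$, as required. ∎

**Proposition 6 (Product inequality).** *Let $s$ be a section, and let $G$ be the sum of the weights $\gamma_j$ over the coordinates in which $s$ is tame.*

1. *There is a measurable function $L(t)\in[0,d]$ with $\mathbb E[L]\ge c_0G$ and $\rho_s^2\le e^{-L}$ almost surely.*
2. *For $0\le u\le d$, we have $\mathbb P(\rho_s^2\ge e^{-c_0G+u})\le e^{-cu^2/d}$.*

*Proof.* Let $H(t)=\langle s(t),f_t\rangle_t$. If $H\equiv0$, both claims hold, with $L=d$. Otherwise $H\ne0$ almost everywhere, since $H$ is analytic.

**Establishing the first claim.** Sum out one coordinate at a time, by setting $s^{(0)}=s(t)$ and
$$s^{(j)}(x_{j+1},\dots,x_d)=\sum_{x_j}\nu_j(x_j)\,e^{-2\pi\mathrm it_jx_j}\,s^{(j-1)}(x_j,\dots,x_d).$$
Let $N_j$ be the squared norm of $s^{(j)}$ in $E_j=L^2(\nu_{j+1}\otimes\dots\otimes\nu_d)$. By Jensen's inequality,
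$$\|s(t)\|_t^2=N_0\ge N_1\ge\dots\ge N_d=|H|^2 .$$
Put $L=\sum_j(1-N_j/N_{j-1})$. Then $0\le L\le d$ and $\rho_s^2=\prod_jN_j/N_{j-1}\le e^{-L}$.

Suppose that $s$ is tame in coordinate $j$, and fix the other coordinates $t_{-j}$. Neither the space $E_j$ nor the first $j-1$ summations involve $t_j$. Hence $g_x=s^{(j-1)}(x,\cdot)$, as a function of $t_j$, lies in $\mathcal V_{a_j}\otimes E_j$. For almost every $t_{-j}$ these functions are not all zero. Lemma 5 then gives $\mathbb E[1-N_j/N_{j-1}]\ge c_0\gamma_j$, and summing over $j$ proves the claim.

**Establishing the second claim.** Let
$$\Lambda=-\log\rho_s^2=\log\|s(t)\|_t^2-\log|H(t)|^2 .$$
Fix any $j$, and any $t_{-j}$ for which $H$ is not identically zero in $t_j$. As a function of $t_j$, $H$ lies in $\mathcal U$ and $s$ lies in $\mathcal U\otimes\mathbb C^{\mathcal X}$. Moreover, $\|\cdot\|_t$ is within a factor 2 of the fixed norm obtained by setting $t_j=0$. Applying Lemma 13 to both $s$ and $H$ gives a number $\Lambda_0=\Lambda_0(t_{-j})$ such that
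$$\mathbb P\big(|\Lambda-\Lambda_0|>u\mid t_{-j}\big)\le Ce^{-cu}\qquad\text{for all }u\ge0 .\tag{4}$$

Let $t'$ be an independent copy of $t$. Changing one coordinate at a time, (4) gives $\mathbb E|\Lambda(t)-\Lambda(t')|\le Cd$. Thus $\Lambda$ is integrable, and $\mathbb E[\Lambda]\ge\mathbb E[L]\ge c_0G$.

Put $\Lambda_j=\Lambda-\mathbb E[\Lambda\mid t_{-j}]$. By (4) and Lemma 15, $\mathbb E[e^{-\lambda\Lambda_j}\mid t_{-j}]\le e^{C\lambda^2}$ for $0\le\lambda\le c$. The martingale differences of $\Lambda$ are $D_j=\mathbb E[\Lambda_j\mid t_1,\dots,t_j]$, so Jensen's inequality gives
$$\mathbb E[e^{-\lambda D_j}\mid t_1,\dots,t_{j-1}]\le e^{C\lambda^2}.$$
It follows that $\mathbb P(\Lambda\le\mathbb E[\Lambda]-u)\le e^{-\lambda u+Cd\lambda^2}$. Taking $\lambda$ to be a small constant multiple of $u/d$ completes the proof. ∎

In the unweighted model, a section that is tame in at least $d/2$ coordinates has $G\ge d/8$. Taking $u=c_0d/16$, we obtain for any such section
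$$\mathbb P(\rho_s>e^{-\eta d})\le e^{-cd},\qquad\eta:=c_0/32 .\tag{5}$$

### 4.2 From Correlation to Variance

Write $x=8u+v$, with $u\in\{0,1\}^d$ and $v\in\{0,\dots,7\}^d$. Let $W\subset\mathbb R^{\mathcal Z}$ consist of the functions that depend only on $u$. This space has dimension $2^d$ and contains every $\partial_{t_j}b_t$. The influence functions contain terms from $KW$ whose coefficients we cannot control, so we remove these terms by a projection that does not depend on $\theta$.

**Lemma 7 (Removing a subspace).** *Let $F$ be a subspace of $\mathbb R^{\mathcal Z}$. There are a linear map $R:\mathbb R^{\mathcal Z}\to\mathbb C^{\mathcal X}$ that vanishes on $F$, and a function $\epsilon(t)\ge0$ with $\mathbb E[\epsilon^2]\le4^{-d}\dim F$, such that for all $g\in\mathbb R^{\mathcal Z}$ and $\theta=(t,\beta)\in\Theta$,*
$$\|Rg\|_t\le\sqrt{\operatorname{Var}_\theta(g)},\qquad\big|g^\top q_t-\operatorname{Re}\langle Rg,f_t\rangle_t\big|\le\epsilon(t)\sqrt{\operatorname{Var}_\theta(g)} .\tag{6}$$

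*Proof.* Let $\hat g(x)=\frac14\sum_y\mathrm i^yg(x,y)$. Since $\cos\xi_t=\operatorname{Re}(\mathrm i^y\overline{f_t})$, we have $g^\top q_t=\operatorname{Re}\langle\hat g,f_t\rangle_t$. Since $g$ is real, Parseval's identity in $y$ gives
$$\tfrac14\sum_y\big(g(x,y)-\mathbb E_\theta[g]\big)^2\ge2|\hat g(x)|^2 .$$
Together with $p_\theta\ge b_t/2$, this shows that $\|\hat g\|_t^2\le\operatorname{Var}_\theta(g)$.

Let $\mathcal F$ be the complex span of the functions $v\mapsto\hat g(8u+v)$, over all $g\in F$ and all $u$. Then $\dim\mathcal F\le2^d\dim F$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$ under the uniform distribution of $v$, and let it act on $\mathbb C^{\mathcal X}$ separately for each $u$. Because $\nu_t$ depends only on $u$, the projection $\Pi$ is orthogonal for every inner product $\langle\cdot,\cdot\rangle_t$.

Set $Rg=\hat g-\Pi\hat g$ and $\epsilon(t)=\|\Pi f_t\|_t$. Then $R$ vanishes on $F$, and (6) follows from $\|Rg\|_t\le\|\hat g\|_t$ and $|\langle\Pi\hat g,f_t\rangle_t|\le\epsilon(t)\|\hat g\|_t$.

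For each $u$, the function $f_t(8u+\cdot)$ is a unimodular multiple of $\chi_t(v)=e^{2\pi\mathrm i\langle t,v\rangle}$. Hence $\epsilon(t)^2=\sum_h|\langle\chi_t,h\rangle|^2$, where $h$ runs over an orthonormal basis of $\mathcal F$. Since $\mathbb E[\chi_t(v)\overline{\chi_t(v')}]=1\{v=v'\}$, each term has mean $8^{-d}$. This gives the bound on $\mathbb E[\epsilon^2]$. ∎

**Lemma 8 (Variance lower bounds).** *Let $F$ contain $K_{(t,0)}W$ for every $t$. Take $R$ and $\epsilon$ from Lemma 7, and set $s(t)=RK_{(t,0)}q_t$. Let $\theta=(t,\beta)$ be a point at which $\Gamma\succ0$.*

1. *If $\beta=0$, then $V_{\beta\beta}\ge(\rho_s+\epsilon)^{-2}$.*
2. *Suppose the kernel is fixed, and let $\rho=\max(\rho_s,\rho_{\partial_1s},\dots,\rho_{\partial_ds})$. Then, for any $\beta$,*
$$(\rho+\epsilon)^2\Big(\|s\|_t^2+\sum_{j=1}^d\|\partial_js\|_t^2\Big)\operatorname{tr}V\ \ge\ \|s\|_t^2 .\tag{7}$$
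*If moreover $s\equiv0$, then $V_{\beta\beta}\ge\epsilon^{-2}$.*

*Proof.* The columns of $J$ are $\partial_jb_t+\beta\,\partial_jq_t$, for $j\le d$, and $q_t$. By (1), $\Psi^\top q_t$ is the last standard basis vector, which we denote $e_\beta$.

If $\beta=0$, then $\psi_\beta$ is a multiple of $K_\theta q_t$ plus an element of $F$. Thus $R\psi_\beta$ is a multiple of $s(t)$, and (6) gives
$$1=\psi_\beta^\top q_t\le(\rho_s+\epsilon)\sqrt{V_{\beta\beta}} .$$

For the second claim, let $S=RKJ$. Its columns are $\beta\,\partial_1s,\dots,\beta\,\partial_ds$ and $s$, and $R\Psi=S\Gamma^{-1}$. Let $\|S\|^2$ denote the sum of the squared $\|\cdot\|_t$-norms of these columns. Define $\omega\in\mathbb R^{d+1}$ by $\omega_l=\operatorname{Re}\langle S_l,f_t\rangle_t$, so that $\|\omega\|\le\rho\|S\|$.

Since $\Gamma^{-1}$ is real and symmetric, $(\Gamma^{-1}\omega)_l=\operatorname{Re}\langle R\psi_l,f_t\rangle_t$. By (6), the vector $\delta=e_\beta-\Gamma^{-1}\omega$ therefore satisfies $\|\delta\|\le\epsilon\sqrt{\operatorname{tr}V}$. Now
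$$s=Se_\beta=S\Gamma^{-1}\omega+S\delta=(R\Psi)\,\omega+S\delta .$$
By Cauchy–Schwarz and (6),
$$\|s\|_t\le\sqrt{\operatorname{tr}V}\,\|\omega\|+\|S\|\,\|\delta\|\le(\rho+\epsilon)\,\|S\|\sqrt{\operatorname{tr}V},$$
which implies (7). Finally, if $s\equiv0$ then $R\Psi=0$, and (6) gives $1\le\epsilon\sqrt{V_{\beta\beta}}$. ∎

### 4.3 The Curse of Dimension

**Theorem 9 (Every fixed kernel is exponentially inefficient).** *There are absolute constants $c,C>0$ such that the following holds in the unweighted model. For every $d$ and every fixed kernel $k$, there is a set $T\subset(-1,1)^d$ with $\mathbb P(T)\ge1-Ce^{-cd}$ such that*
$$\operatorname{tr}V\ge e^{cd}\qquad\text{and}\qquad\mathcal E(k,\theta)\ge e^{cd}\qquad\text{for all }\theta\in T\times(-\tfrac12,\tfrac12).$$

*Proof.* By enlarging $C$, we may assume that $d$ is large. Apply Lemma 8 with $F=KW$, so that $\mathbb E[\epsilon^2]\le2^{-d}$. The section $s=RKq_t$ is tame in every coordinate. Since $\mathcal S$ is closed under differentiation, $\partial_js$ is also a section, and it is tame in every coordinate other than $j$.

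Let $T$ be the set on which
$$\epsilon\le e^{-\eta d},\qquad\rho\le e^{-\eta d},\qquad\max_j\|\partial_js\|_t\le e^{\eta d/2}\|s\|_t .$$
Unless $s\equiv0$, remove from $T$ the null set on which $s(t)=0$. The three conditions are controlled by Markov's inequality, by (5), and by Lemma 14, respectively. A union bound gives $\mathbb P(T)\ge1-C(d+1)e^{-cd}$.

Let $t\in T$. For every $\beta$, Lemma 8 gives
$$\operatorname{tr}V\ge\frac{e^{2\eta d}}{4(1+de^{\eta d})}\ge\frac{e^{\eta d}}{4(d+1)} .$$
This holds also when $s\equiv0$, by the last part of that lemma. By Lemma 2, $\mathcal I^{-1}\preceq4\,\mathrm{Id}$, and so $\mathcal E(k,\theta)\ge\operatorname{tr}V/(4(d+1))$. Reducing $c$ absorbs the polynomial factors. ∎

The contrast is with Proposition 3, where $n$ times the mean squared error is $O(d)$.

Since the exceptional set is exponentially small, a union bound extends Theorem 9 to any dictionary of at most $e^{cd/2}$ kernels. Outside a fraction $Ce^{-cd/2}$ of the parameter set, all of them are exponentially inefficient at once. Even an oracle that knows $\theta$ cannot select a good kernel from such a dictionary.

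There is also a consequence at finite sample sizes. Suppose that $t$ is revealed after the kernel has been chosen, and that the discrepancy is minimised over $\beta\in\mathbb R$. The resulting estimator is unbiased, with variance exactly $\operatorname{Var}_\theta(\psi)/n$, where $\psi=Kq_t/(q_t^\top Kq_t)$. Here $\psi^\top q_t=1$ and $R\psi$ is a multiple of $s$. By (6), the variance is at least $e^{2\eta d}/(4n)$ for every $t\in T$ and every $n$.

### 4.4 Weighted Tractability

Let $\mathcal E^\star_d$ denote the value of $\mathcal E^\star$ for the model (2) with weights $\gamma_1,\dots,\gamma_d$, and put $G_d=\sum_{j\le d}\gamma_j$.

**Theorem 10 (Inefficiency of the best kernel).** *For every $d$ and all weights $\gamma_j\in(0,\frac14]$,*
$$\tfrac1{51}\,e^{c_0G_d}\ \le\ \mathcal E^\star_d\ \le\ Ce^{6G_d}.$$
*Consequently, for a sequence of weights $(\gamma_j)_{j\in\mathbb N}$:*

- *$\mathcal E_d^\star$ is bounded if and only if $\sum_j\gamma_j<\infty$;*
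- *$\mathcal E_d^\star$ grows at most polynomially if and only if $G_d=O(\log d)$;*
- *$\mathcal E_d^\star$ grows subexponentially if and only if $G_d=o(d)$.*

*Proof.* For the upper bound, let $M$ be uniform on $\mathcal Z$. Then
$$\mathbb E_\theta[(p_\theta/M)^4]=\sum_zM(z)\Big(\frac{p_\theta(z)}{M(z)}\Big)^5\le(3/2)^5\prod_j(1+10\gamma_j+5\gamma_j^2)\le(3/2)^5e^{12G_d}.$$
The bound now follows from Theorem 1 and Lemma 2.

For the lower bound, fix a kernel and apply Lemma 8 with $F=KW$. The event $A=\{\epsilon^2\le2^{-d/2}\}$ has probability at least $1-2^{-d/2}>0$. With $L$ as in Proposition 6,
$$\mathbb E[L\mid A]\ge\mathbb E[L1_A]\ge c_0G_d-d\,2^{-d/2}>c_0G_d-2 .$$
Hence there is a $t\in A$ with $\rho_s^2\le e^{2-c_0G_d}$. Since $c_0G_d\le d/4$, this $t$ also satisfies $\epsilon^2\le e^{-c_0G_d}$. At $\theta=(t,0)$, Lemma 8 gives
$$V_{\beta\beta}\ge\frac{e^{c_0G_d}}{2(e^2+1)}\ge\frac{e^{c_0G_d}}{17}.$$
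By Lemma 2, $(\mathcal I^{-1})_{\beta\beta}\le3$, which establishes the result. ∎

The kernel used for the upper bound is strictly positive definite, and $\theta\mapsto p_\theta$ is continuous and injective on the compact closure of $\Theta$. The corresponding estimator is therefore strongly consistent, and $V$ is its asymptotic covariance. Since **A1** holds here with $\tau=3G_d+O(1)$, the lower bound shows that the exponential dependence on $\tau$ in Theorem 1 is necessary.

### 4.5 Kernels that Depend on the Parameter

The kernel of Proposition 3 involves all coordinates of $t$ jointly. Our last theorem shows that dependence of bounded degree is not enough.

**Theorem 11 (Dependence of bounded degree).** *For each integer $r\ge1$ there are $c,C>0$, depending only on $r$, such that the following holds in the unweighted model. If the entries of $K_{(t,0)}$ are polynomials in $t$ of total degree at most $r$, then*
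$$\mathbb P\big(\mathcal E(k,(t,0))\ge e^{cd}\big)\ge1-Ce^{-cd}.$$
*In particular, this holds for the Stein kernel (3), whatever the base kernel.*

*Proof.* We may assume that $d$ is large, and in particular that $d\ge2r$. Write $K_{(t,0)}=\sum_\alpha t^\alpha K^{(\alpha)}$, a sum of at most $(d+1)^r$ terms. Apply Lemma 8 with $F=\sum_\alpha K^{(\alpha)}W$. Then $\mathbb E[\epsilon^2]\le(d+1)^r2^{-d}$, and
$$s(t)=\sum_\alpha t^\alpha RK^{(\alpha)}q_t$$
is a section. It need not be tame in any coordinate, so we decompose it.

Let $Q$ be a fixed projection on $\mathcal S$ with null space $\mathcal V_{1/2}$. Let $Q_j$ denote its action on the variable $t_j$, and put $Q_I=\prod_{j\in I}Q_j$. If $|I|>r$, then each monomial $t^\alpha$ omits some variable indexed by $I$, and so $Q_Is=0$. Expanding the identity $\prod_j(Q_j+(1-Q_j))$ gives
$$s=\sum_{|I|\le r}s_I,\qquad s_I=Q_I\prod_{j\notin I}(1-Q_j)\,s=\sum_{I'\supseteq I,\ |I'|\le r}(-1)^{|I'\setminus I|}\,Q_{I'}s .$$
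Each sum has at most $(d+1)^r$ terms, and $s_I$ is tame in every coordinate outside $I$.

Apply (5) to each $s_I$. Apply Lemma 14, with $\lambda=e^{\eta d/(2r)}$, to each factor of each $Q_I$ in turn. Outside an event of probability $Ce^{-cd}$, we then have
$$\epsilon\le e^{-\eta d},\qquad\rho_{s_I}\le e^{-\eta d},\qquad\|Q_Is\|_t\le e^{\eta d/2}\|s\|_t\qquad\text{for all }|I|\le r .$$
Where these bounds hold,
$$|\langle s,f_t\rangle_t|\le\sum_{|I|\le r}\rho_{s_I}\|s_I\|_t\le(d+1)^{2r}e^{-\eta d/2}\|s\|_t .$$
Thus $\rho_s+\epsilon$ is exponentially small. The first part of Lemma 8, together with $(\mathcal I^{-1})_{\beta\beta}\le3$, completes the proof. ∎

### 4.6 Related Work

The asymptotic covariance $V$ was derived by Briol et al. (2019) for fixed kernels, by Barp et al. (2019) for Stein kernels, and by Oates (2022) in the generality used here. The closest earlier work on efficiency is that of Briol et al. (2019), who computed $V$ for Gaussian kernels on Gaussian models. There the exponential growth in $d$ is caused by the bandwidth and disappears when the bandwidth is scaled suitably. Wu et al. (2020) proved a loss of order $\sqrt d$ for the Gaussian kernel under contamination, and Ramdas et al. (2015) studied the loss of power of tests based on standard kernels. These results concern particular kernels.

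Statements about all kernels have concerned the *size* of the discrepancy. On the Boolean cube, Kurkin et al. (2025) constructed well-separated distributions whose discrepancy is exponentially small for all normalised stationary kernels. Leyton-Ortega and Hamilton (2026) showed that every kernel with unit diagonal assigns an exponentially small discrepancy to some parity perturbation. Smallness of this kind does not imply inefficiency, because the noise may be equally small. In our model with summable weights, the kernel $1\{z=z'\}$ places all members of the model within $O(4^{-d})$ of one another, yet its inefficiency is bounded by the proof of Theorem 10.

On the positive side, it is classical that moment matching can be made efficient by adapting the weighting to the true distribution (Hansen, 1982; Carrasco and Florens, 2000). Proposition 3 is a plug-in estimator in the same spirit, and Theorem 9 measures the cost of forgoing such adaptation. The kernel in Theorem 1 gives a weighted version of the minimum $L^2$ distance estimator (see Basu et al., 1998). For score matching, asymptotic covariances were compared with the Cramér–Rao bound by Koehler et al. (2023). Chewi et al. (2025) showed that the objective used to train diffusion models is asymptotically efficient under regularity conditions. Theorem 9 and Proposition 4 show that fixed kernels admit no general guarantee of that kind, even up to a subexponential factor.

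Several of our tools are borrowed. The bound on $\mathbb E[\epsilon^2]$ in Lemma 7 is the orthogonality argument familiar from statistical query and kernel lower bounds (Blum et al., 1994; Kamath et al., 2020). Periodic functions of a linear form are a standard source of hard learning problems (Song et al., 2021), although here the frequency is tied to the marginals so that the problem is easy. The martingale step in Proposition 6 is a bounded differences argument with sub-exponential increments, as in Maurer and Pontil (2021).

## 5 Open Research Directions

Our results show that no choice of fixed kernel can guarantee efficiency in high dimension. The following questions are not settled here.

1. **Finite samples.** Theorems 9–11 concern the asymptotic covariance, with $n\to\infty$ for each $d$ and each kernel. Our only finite-sample lower bound is for the variance when $t$ is known. We have not proved that the joint estimator fails with constant probability for all $n\le e^{cd}$, uniformly over kernels that may depend on $n$.

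2. **The exact exponent.** The constant $c_0$ obtained from our proof is very small, and we have not tried to optimise it. Its best value would indicate the dimension at which the obstruction begins to matter in practice.

3. **Learned kernels.** A dictionary of $e^{cd/2}$ kernels is not enough, whereas the $d$-parameter family of Section 3.1 is. It is not known whether adversarial kernel learning (Li et al., 2017) finds a good member of such a family.

4. **Other Stein operators.** Theorem 11 applies at $\beta=0$, which suffices for a worst-case lower bound. An extension to all $\beta$, and to the Langevin Stein operator on $\mathbb R^d$, would be of interest.

## Appendix A: Auxiliary Results

The following results were used in Section 4. Constants may depend on $r$.

**Theorem 12 (Turán–Nazarov inequality).** *There is an absolute constant $C$ with the following property. Let $g(t)=\sum_{h=1}^Nc_he^{\mathrm i\lambda_ht}$, with $c_h\in\mathbb C$ and $\lambda_h\in\mathbb R$. Let $A\subset[-1,1]$ have Lebesgue measure $|A|>0$. Then*
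$$\sup_{[-1,1]}|g|\le(C/|A|)^{N-1}\sup_A|g| .$$

*Proof.* See Nazarov (1994). ∎

**Lemma 13 (Small values are rare).** *There are $\alpha,C>0$ such that, for every finite-dimensional Hilbert space $E$, every non-zero $g\in\mathcal U\otimes E$ and every $\delta>0$,*
$$\mathbb P\Big(\|g(t)\|\le\delta\sup_{[-1,1]}\|g\|\Big)\le C\delta^\alpha,$$
*where $t$ is uniform on $(-1,1)$.*

*Proof.* First let $E=\mathbb C$, and put $N=\dim\mathcal U$. In each polynomial factor of $g$, replace $t$ by $(e^{\mathrm i\lambda t}-1)/(\mathrm i\lambda)$ and let $\lambda\to0$. This exhibits $g$ as a uniform limit of exponential sums with at most $N$ terms, so the inequality of Theorem 12 holds for $g$. Applying it to $A=\{|g|\le\delta\sup|g|\}$ gives $|A|\le C\delta^{1/(N-1)}$.

For general $E$, let $t_\star$ maximise $\|g\|$. The scalar function $\langle g(t),g(t_\star)\rangle/\|g(t_\star)\|$ lies in $\mathcal U$. Its modulus is at most $\|g(t)\|$ and has the same supremum, so the scalar case applies. ∎

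**Lemma 14 (Operators acting on one coordinate).** *Let $Q$ be a linear map on $\mathcal S$, and let $Q_j$ denote its action on the variable $t_j$. There is a constant $C_Q$ such that, for every section $s$, every $j$ and every $\lambda>0$,*
$$\mathbb P\big(\|(Q_js)(t)\|_t>\lambda\|s(t)\|_t\big)\le C_Q\lambda^{-\alpha}.$$

*Proof.* Fix $t_{-j}$, and let $E$ be $\mathbb C^{\mathcal X}$ with the norm obtained from $\|\cdot\|_t$ by setting $t_j=0$. The two norms are within a factor 2 of each other. Regard $s$ as a function $g\in\mathcal S\otimes E$ of $t_j$. If $g=0$, the event is empty.

Otherwise, let $\|Q\|$ be the operator norm of $Q$ for the supremum norm on $\mathcal S$. Testing against unit vectors of $E$ gives $\sup\|Qg\|\le\|Q\|\sup\|g\|$. The event therefore implies that $\|g(t_j)\|\le4\lambda^{-1}\|Q\|\sup\|g\|$, and Lemma 13 applies. ∎

**Lemma 15 (Sub-exponential variables).** *Suppose that $\mathbb P(|X|>u)\le C_1e^{-u/C_1}$ for all $u\ge0$. Then $\mathbb E[e^{\lambda(X-\mathbb E[X])}]\le e^{C_2\lambda^2}$ for all $|\lambda|\le1/C_2$, where $C_2$ depends only on $C_1$.*

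*Proof.* See Vershynin (2018, Section 2.7). ∎
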